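# Exact conditions for bounded multipliers in augmented Lagrangian methods for mathematical programs with complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the safeguarded augmented Lagrangian (AL) method for mathematical programs with complementarity constraints (MPCCs) that keeps the complementarity of slack variables in its subproblems. Andreani, da Rosa and Secchin bounded its multipliers under a relaxed quasi-normality condition. They asked whether that condition is the weakest possible and whether it is equivalent to the error bound. We answer both questions negatively and find the exact condition. For continuously differentiable data, the multipliers are bounded along all subsequences converging to a given feasible point, for all objectives and all runs, if and only if the point satisfies a condition that we call residual normality. It is strictly weaker than relaxed quasi-normality, MPCC-quasi-normality and MPCC-RCPLD, and strictly stronger than the error bound. We then add a linearized restoration test to the subproblems. For the resulting method the exact condition is the error bound, and even solving the subproblems globally cannot weaken it. The cost of the test may be exponential in the number of biactive pairs, and we prove a related NP-hardness result.

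## 1 Introduction

We are concerned with the *mathematical program with complementarity constraints* (MPCC)

$$\min_w f(w)\quad\text{s.t.}\quad h(w)=0,\quad g(w)\le 0,\quad 0\le G(w)\perp H(w)\ge 0, \tag{1}$$

where all functions are continuously differentiable on $\mathbb R^n$ and $G,H$ take values in $\mathbb R^m$.

Guo and Deng [11] proposed an AL method for (1) that introduces slacks $y=G(w)$ and $z=H(w)$, keeps $0\le y\perp z\ge0$ in the subproblems, and penalizes the other constraints. Its feasible limit points are M-stationary under the MPCC version of the relaxed constant positive linear dependence condition (MPCC-RCPLD). Jia, Kanzow, Mehlitz and Wachsmuth [14] obtained M-stationarity under asymptotic regularity. Birgin and Martínez [8] obtained B-stationarity under linear independence by modifying the inner solver.

Whether the multipliers computed by the method stay bounded is a separate question. In nonlinear programming, boundedness was proved under quasi-normality (QN) in [3] and under relaxed quasi-normality (RQN) in [5]. Andreani, Haeser, Prado and Secchin [4] then showed, for constraints with locally Lipschitz gradients, that RQN, the error bound and a Polyak–Łojasiewicz inequality are equivalent, and that no weaker constraint qualification (CQ) guarantees boundedness. Kanzow and Krüger [15] extended the sufficiency to objectives with a locally Lipschitz nonsmooth term, which excludes the indicator function of the complementarity set.

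For MPCCs, the best results we know are those of Andreani, da Rosa and Secchin [2, Theorems 4 and 5]. They bound the multipliers under a specialized RQN condition (sMPCC-RQN) or under the MPCC-QN condition of [16]. They leave open whether sMPCC-RQN is the weakest such assumption and whether it is equivalent to their error bound, sMPCC-EB. The following example shows that the picture of [4] does not carry over.

**Example 1.** *Let $w=(a,b,t)$ and $\sigma>0$, and consider*

$$\min\ \tfrac12(t-1)^2\quad\text{s.t.}\quad \sigma(a+b)=0,\quad a-b=0,\quad 0\le a\perp b+t^2\ge0 .$$

*For every $\sigma$, the error bound holds at the origin and sMPCC-RQN fails there. If $\sigma=1/2$, the multipliers are bounded along every subsequence converging to the origin, whatever the objective. If $\sigma=2$, the method can converge to the origin through strict local minimizers of its subproblems, with divergent multipliers, although the origin is not even weakly stationary. These claims are proved in sections 3.1 and 4.*

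Our contributions are the following.

- *The exact CQ for the method of Guo and Deng.* Specialized MPCC-residual normality (sMPCC-RN) at a feasible point is necessary and sufficient for the multipliers to be bounded there for all objectives and runs (Theorem 2).

- *A common extension of the known hypotheses.* sMPCC-RN follows from each of sMPCC-RQN, MPCC-QN, MPCC-RCPLD and the error bound on every branch, and it can hold when all four fail (Theorem 1 and Corollary 1). In particular, the multipliers are bounded under the original hypothesis of [11], and whenever the constraints are affine.

- *Bounded multipliers under the error bound alone.* We add a restoration test, which is invoked only when the scaled infeasibility exceeds a threshold. The exact CQ then becomes sMPCC-EB. No acceptance rule that admits global minimizers of the subproblems works under a weaker CQ (Theorem 3).

- *The cost of this improvement.* The test is combinatorial. We show that keeping the multipliers small is NP-hard, even when a global error bound holds and a feasible point is known (Proposition 2).

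Section 2 recalls the known CQs and the method. Section 3 introduces sMPCC-RN and compares it with those CQs. Section 4 contains the boundedness theorems, and section 5 concludes.

**Notation** We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $B(x,\delta)$ for a closed ball, $v_+$ for the componentwise positive part, and $\mathbf 1$ for a vector of ones. The transposed Jacobian of a map $c$ is $\nabla c$.

## 2 Preliminaries

Put $x=(w,y,z)$ and $\hat h(x)=(h(w),\,y-G(w),\,z-H(w))\in\mathbb R^q$. We regard $f$ and $g$ as functions of $x$ that depend only on $w$, with $g(x)\in\mathbb R^p$. Problem (1) becomes

$$\min f(x)\quad\text{s.t.}\quad \hat h(x)=0,\quad g(x)\le0,\quad x\in X=\{(w,y,z)\mid 0\le y\perp z\ge0\}. \tag{MPCC}$$

Its feasible set is $\Omega$. We set

$$\ell=q+p,\qquad c=(\hat h,g),\qquad F=(\hat h,g_+),\qquad r(x)=\|F(x)\|.$$

For $e=(e^h,e^G,e^H,e^g)\in\mathbb R^\ell$ we have

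$$\nabla c(x)e=\big(\nabla h(w)e^h-\nabla G(w)e^G-\nabla H(w)e^H+\nabla g(w)e^g,\ e^G,\ e^H\big). \tag{2}$$

For $x\in X$, let $I_{+0}(x)$, $I_{0+}(x)$ and $I_{00}(x)$ be the sets of indices with $y_i>0$, with $z_i>0$, and with $y_i=z_i=0$, respectively. The regular normal cone to $X$ is

$$N(x)=\{(0,u,v)\mid u_i=0\text{ on }I_{+0}(x),\ \ v_i=0\text{ on }I_{0+}(x),\ \ u_i,v_i\le0\text{ on }I_{00}(x)\}. \tag{3}$$

The limiting normal cone is $N_{\lim}(x)=\limsup_{X\ni x'\to x}N(x')$, and it has closed graph.

A point $x^*\in\Omega$ is *M-stationary* if

$$0\in\nabla f(x^*)+\nabla c(x^*)\Lambda+N_{\lim}(x^*)$$

for some $\Lambda=(\lambda,\mu)\in\mathbb R^q\times\mathbb R^p_+$ with $\mu^tg(x^*)=0$. *Weak stationarity* is obtained by leaving the normal components indexed by $I_{00}(x^*)$ unrestricted.

The *branches* of $X$ are the polyhedra

$$X(J)=\{x\in X\mid y_i=0\ (i\in J),\ z_i=0\ (i\notin J)\},\qquad J\subset\{1,\dots,m\}.$$

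In the definitions below, $x^*=(w^*,y^*,z^*)\in\Omega$.

**Definition 1** ([2, 16])**.** *Call $\Lambda\in\mathbb R^q\times\mathbb R^p_+$ abnormal if $\Lambda\ne0$ and $\nu:=-\nabla c(x^*)\Lambda\in N_{\lim}(x^*)$.*

1. *sMPCC-RQN holds if there are no abnormal $\Lambda$ and sequence $x^j\to x^*$ in $X$ such that $\Lambda_ic_i(x^j)>0$ whenever $\Lambda_i\ne0$, and $F_l(x^j)=o(|F_i(x^j)|)$ whenever $\Lambda_l=0\ne\Lambda_i$.*
2. *MPCC-QN holds if there are no abnormal $\Lambda$ and sequence $x^j\to x^*$ in $\mathbb R^{n+2m}$ such that $\Lambda_ic_i(x^j)>0$ whenever $\Lambda_i\ne0$, and $\nu_ix^j_i>0$ whenever $\nu_i\ne0$.*

Let $\mathcal E$ be the list of all functions $h_i$, the functions $-G_i$ with $i\in I_{0+}(x^*)$, and the functions $-H_i$ with $i\in I_{+0}(x^*)$. Let $\mathcal A$ be the list of the $g_i$ active at $x^*$ and the functions $-G_i,-H_i$ with $i\in I_{00}(x^*)$.

Coefficients attached to these functions are *admissible* if those of the $g_i$ are nonnegative and, for each $i\in I_{00}(x^*)$, those of $-G_i$ and $-H_i$ are both positive or have zero product. Absent functions have coefficient zero.

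**Definition 2** (see [12])**.** *MPCC-RCPLD holds if there are $\mathcal E_0\subset\mathcal E$ and a neighborhood $U$ of $w^*$ such that:*

1. *at each point of $U$, the gradients of $\mathcal E_0$ form a basis of the span of the gradients of $\mathcal E$;*
2. *if $\mathcal S\subset\mathcal A$ and the gradients of $\mathcal E_0\cup\mathcal S$ satisfy a nontrivial linear relation at $w^*$ with admissible coefficients, then they are linearly dependent throughout $U$.*

**Definition 3.** *The error bound sMPCC-EB of [2] holds if there are $\kappa,\delta>0$ such that*

$$\operatorname{dist}(x,\Omega)\le\kappa\,r(x)\quad\text{for all }x\in X\cap B(x^*,\delta). \tag{4}$$

*The branchwise error bound holds if, for every branch containing $x^*$, (4) holds with $X$ and $\Omega$ replaced by $X(J)$ and $\Omega\cap X(J)$.*

### 2.1 The specialized augmented Lagrangian method

The method of [11] uses the safeguarding scheme of [1]. Let $\mathcal B=[\lambda_{\min},\lambda_{\max}]^q\times[0,\mu_{\max}]^p$, and let $\beta$ be the largest norm of an element of $\mathcal B$. Given $\rho_k>0$ and $\bar\Lambda^k=(\bar\lambda^k,\bar\mu^k)\in\mathcal B$, define

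$$\Lambda_k(x)=\big(\bar\lambda^k+\rho_k\hat h(x),\ (\bar\mu^k+\rho_kg(x))_+\big),\qquad L_k(x)=f(x)+\frac{\|\Lambda_k(x)\|^2}{2\rho_k}.$$

Then $\nabla L_k(x)=\nabla f(x)+\nabla c(x)\Lambda_k(x)$. Since the positive part is nonexpansive,

$$\|\Lambda_k(x)-\rho_kF(x)\|\le\|\bar\Lambda^k\|\le\beta. \tag{5}$$

---

**Algorithm 1** Specialized AL method

Choose $\tau\in[0,1)$, $\theta>1$, $\rho_1>0$, $\lambda_{\min}<\lambda_{\max}$, $\mu_{\max}>0$, $\bar\Lambda^1\in\mathcal B$ and $\varepsilon_k\downarrow0$. For $k=1,2,\dots$:

**Step 1.** Find $x^k\in X$ such that $x=x^k$ satisfies
$$\operatorname{dist}\big(0,\nabla L_k(x)+N_{\lim}(x)\big)\le\varepsilon_k. \tag{6}$$

**Step 2.** Set $\Lambda^k=(\lambda^k,\mu^k)=\Lambda_k(x^k)$.

**Step 3.** Set $V^k=\min\{-g(x^k),\bar\mu^k/\rho_k\}$ and $\Delta_k=\|(\hat h(x^k),V^k)\|_\infty$. Put $\rho_{k+1}=\rho_k$ if $k=1$ or $\Delta_k\le\tau\Delta_{k-1}$, and $\rho_{k+1}=\theta\rho_k$ otherwise.

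**Step 4.** Choose $\bar\Lambda^{k+1}\in\mathcal B$.

---

The usual choice in Step 4 is the projection of $\Lambda^k$ onto $\mathcal B$. If $\{\rho_k\}$ is bounded, then $\Delta_k\to0$. The definitions also give

$$\Lambda^k-\bar\Lambda^k=\rho_k(\hat h(x^k),-V^k),\qquad \|F(x^k)\|_\infty\le\Delta_k. \tag{7}$$

**Definition 4.** *An algorithm is dual bounded at $x^*\in\Omega$ if $\{\Lambda^k\}_{k\in K}$ is bounded for every $C^1$ objective $f(w)$, every choice of parameters, every run, and every infinite set $K$ with $\lim_{k\in K}x^k=x^*$.*

In this language, [2, Theorem 4] says that sMPCC-RQN implies dual boundedness of Algorithm 1. The next fact is standard.

**Lemma 1.** *If $\lim_{k\in K}x^k=x^*\in\Omega$ and $\{\Lambda^k\}_{k\in K}$ is bounded, then $x^*$ is M-stationary.*

*Proof.* Pass to the limit in (6) along a subsequence on which $\Lambda^k$ converges. It remains to check complementarity, so let $g_i(x^*)<0$. Either $\rho_k\to\infty$ or $V^k\to0$, and in both cases $\lim_{k\in K}\bar\mu_i^k/\rho_k=0$. Hence $\mu_i^k=0$ for large $k\in K$. □

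## 3 Residual normality and error bound

In sMPCC-RQN, the normal vector is taken at $x^*$ and need not be related to the sequence $\{x^j\}$. Moreover, the multiplier need not be proportional to the residuals. The method imposes both of these relations, and so does our condition.

**Definition 5.** *A unit vector $e\in\mathbb R^\ell$ is a critical residual at $x^*\in\Omega$ if there is a sequence $x^j\to x^*$ in $X\setminus\Omega$ such that*

$$\frac{F(x^j)}{r(x^j)}\to e\qquad\text{and}\qquad -\nabla c(x^*)e\in N(x^j)\ \text{ for all }j. \tag{8}$$

*Specialized MPCC-residual normality (sMPCC-RN) holds at $x^*$ if there is no critical residual.*

Sequential conditions that align multipliers with residuals are known as sufficient criteria for error bounds; see [7, 10]. Ours is equivalent to a version, relative to $X$, of the Polyak–Łojasiewicz inequalities used in [4, 15, 20].

**Lemma 2.** *sMPCC-RN holds at $x^*$ if and only if there are $\kappa,\delta>0$ such that*

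$$r(x)\le\kappa\operatorname{dist}\big(0,\nabla c(x)F(x)+N_{\lim}(x)\big)\quad\text{for all }x\in X\cap B(x^*,\delta). \tag{9}$$

*Proof.* Suppose (8) holds. The distance in (9) at $x^j$, divided by $r(x^j)$, is at most

$$\|\nabla c(x^j)F(x^j)/r(x^j)-\nabla c(x^*)e\|,$$

which tends to zero. So (9) fails for all $\kappa,\delta$.

Conversely, suppose (9) fails for all $\kappa,\delta$. Then there are $x^j\to x^*$ in $X\setminus\Omega$ and $\nu^j\in N_{\lim}(x^j)$ with

$$\nabla c(x^j)F(x^j)/r(x^j)+\nu^j\to0 .$$

The first term is continuous where $r>0$. By the definition of $N_{\lim}$, we may therefore perturb $(x^j,\nu^j)$ so that $\nu^j\in N(x^j)$. There are only finitely many cones (3). Along a subsequence, $N(x^j)$ is thus a fixed closed cone and $F(x^j)/r(x^j)$ converges to a unit vector $e$. This gives (8). □

We now compare sMPCC-RN with the known conditions. The argument for (c) adapts the constant rank idea of [6].

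**Theorem 1.** *Each of the following implies sMPCC-RN at $x^*\in\Omega$:*

*(a) sMPCC-RQN;*

*(b) MPCC-QN;*

*(c) MPCC-RCPLD;*

*(d) the branchwise error bound, which holds in particular if $h,g,G,H$ are affine.*

*Proof.* Let $e$ and $x^j=(w^j,y^j,z^j)$ satisfy (8), and put $r_j=r(x^j)$. We show that all four conditions fail. By (2) and (3),

$$\nu:=-\nabla c(x^*)e=(0,-e^G,-e^H)\in N(x^j). \tag{10}$$

Thus $\nu\in N_{\lim}(x^*)$. Since $e^g\ge0$, the vector $e$ is abnormal. After discarding finitely many terms, $e_i\ne0$ implies $e_ic_i(x^j)>0$ and $c_i(x^j)=F_i(x^j)$. By (3), $\nu_i\ne0$ implies $x_i^j=0$.

(a) If $e_l=0\ne e_i$, then $F_l(x^j)/F_i(x^j)\to0$. So sMPCC-RQN fails.

(b) Let $\tilde x^j=x^j+t_j\nu$, with $t_j\downarrow0$ so small that $e_ic_i(\tilde x^j)>0$ whenever $e_i\ne0$. If $\nu_i\ne0$, then $\nu_i\tilde x_i^j=t_j\nu_i^2>0$. So MPCC-QN fails.

(c) Suppose MPCC-RCPLD holds. Let $\mathcal S$ consist of the members of $\mathcal A$ whose entries in $e$ are nonzero, and let $\Psi$ be the map with components $\mathcal E\cup\mathcal S$. Then $\Psi(w^*)=0$.

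For large $j$, the slacks belonging to members of $\mathcal E\cup\mathcal S$ vanish at $x^j$, so $\Psi(w^j)$ is a subvector of $F(x^j)$. The other entries of $e$ are zero: they belong to $\mathcal A\setminus\mathcal S$, to inactive inequalities, or to slacks that are positive at $x^*$. The corresponding subvector $\hat e$ of $e$ therefore satisfies

$$\Psi(w^j)/r_j\to\hat e,\qquad\|\hat e\|=1,\qquad\nabla\Psi(w^*)\hat e=0. \tag{11}$$

By (10) and (3), its entries are admissible.

We claim that $\nabla\Psi$ has constant rank near $w^*$. Let $W$ be the space of linear relations among the gradients of $\mathcal E_0\cup\mathcal S$ at $w^*$, and let

$$C=\{\alpha\in W\mid \alpha_\phi\hat e_\phi\ge0\text{ for all }\phi\in\mathcal S\}.$$

This polyhedral cone is pointed, because the gradients of $\mathcal E_0$ are independent. Rewriting the relation in (11) in terms of $\mathcal E_0$ gives an element of $W$ that satisfies all the inequalities strictly. Hence $C$ spans $W$, and $W$ has a basis, possibly empty, of unit generators of extreme rays of $C$.

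Let $\alpha$ be such a generator, and let $\mathcal S_\alpha=\{\phi\in\mathcal S\mid\alpha_\phi\ne0\}$. If $\alpha'\in W$ is supported in $\mathcal E_0\cup\mathcal S_\alpha$, then $\alpha\pm t\alpha'\in C$ for small $t$, so $\alpha'$ is a multiple of $\alpha$.

The nonzero entries of $\alpha$ on $\mathcal S$ have the signs of $\hat e$, so $\alpha$ is admissible. By item 2 of Definition 2, the gradients of $\mathcal E_0\cup\mathcal S_\alpha$ satisfy a unit relation $\alpha(w)$ at each $w\in U$. Choose it with $\alpha(w)^t\alpha\ge0$. By the uniqueness just proved, $\alpha(w)\to\alpha$ as $w\to w^*$.

Doing this for each basis vector gives $\dim W$ independent relations at every $w$ near $w^*$. So the rank of the gradients of $\mathcal E_0\cup\mathcal S$ does not increase near $w^*$, and by continuity it does not decrease. By item 1 of Definition 2, it equals the rank of $\nabla\Psi$. This proves the claim.

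By the constant rank theorem, $\Psi$ maps a neighborhood of $w^*$ into a $C^1$ submanifold whose tangent space at $0$ is the range of $\nabla\Psi(w^*)^t$. By (11), the unit vector $\hat e$ lies in this space and is orthogonal to it, a contradiction.

(d) Suppose the branchwise error bound holds. Along a subsequence, all $x^j$ lie in one branch $X(J)$, which then contains $x^*$. There are points $x^j+r_jd^j\in\Omega\cap X(J)$ with $\{d^j\}$ bounded. Since $X(J)$ is convex, (10) gives $\nu^td^j\le0$. Therefore

$$0\ge\frac{e^tc(x^j+r_jd^j)}{r_j}=\frac{e^tF(x^j)}{r_j}-\nu^td^j+o(1)\ge1+o(1),$$

which is impossible. For affine data, the branchwise error bound is Hoffman's bound [13]. □

### 3.1 Error bound and scaling

**Proposition 1.** *In Example 1, inequality (4) holds on all of $X$ for every $\sigma>0$. At the origin, sMPCC-RN holds if $\sigma<1$ and fails if $\sigma>1$.*

*Proof.* Here $x=(a,b,t,y,z)$, $\Omega=\{(0,0,t,0,t^2)\mid t\in\mathbb R\}$, and

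$$F(x)=\big(\sigma(a+b),\ a-b,\ y-a,\ z-b-t^2\big).$$

This is an invertible linear function of $(a,b,y,z-t^2)$, which proves (4). In particular,

$$y=\frac{F_1}{2\sigma}+\frac{F_2}{2}+F_3,\qquad t^2-z=-\frac{F_1}{2\sigma}+\frac{F_2}{2}-F_4. \tag{12}$$

Let $e$ and $\{x^j\}$ satisfy (8) at the origin. By (10),

$$e_3=\sigma e_1+e_2,\qquad e_4=\sigma e_1-e_2,\qquad e_3y^j=e_4z^j=0.$$

Hence $e^tF(x^j)=-e_4t_j^2$. Since $e^tF(x^j)/r(x^j)\to1$, we get $e_4<0$. By (3) and (10), this forces $y^j>0$ and $e_3=0$. Thus $e$ is a positive multiple of

$$\bar e=\big(-\tfrac1{2\sigma},\ \tfrac12,\ 0,\ -1\big).$$

Now (12) gives $0\le\lim y^j/r(x^j)=|e_4|(1-\sigma^{-2})/4$. So there is no critical residual when $\sigma<1$.

Let $\sigma>1$ and $s>0$. By (12), the equations $z=0$ and $F(x)=s\bar e$ have a solution with

$$y=s(1-\sigma^{-2})/4>0,\qquad t^2=s(5+\sigma^{-2})/4.$$

At this point, $-\nabla c(0)\bar e=(0,0,0,0,1)\in N(x)$. Letting $s\downarrow0$ shows that $\bar e/\|\bar e\|$ is a critical residual. □

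**Corollary 1.** *sMPCC-RN can hold when conditions (a)–(d) of Theorem 1 all fail. Moreover, sMPCC-EB implies neither sMPCC-RN nor sMPCC-RQN.*

*Proof.* In Example 1, conditions (a)–(d) fail for $\sigma=2$, by Theorem 1 and Proposition 1. They are unaffected by multiplying a component of $h$ by a positive constant, so they fail for every $\sigma>0$. Now apply Proposition 1 with $\sigma=1/2$ and with $\sigma=2$. □

## 4 Boundedness of multipliers

Our first main result gives the exact CQ for Algorithm 1. Once Lemma 2 is available, the estimate in part (a) is the one used in [4, 15, 20]. Part (b) is the MPCC counterpart of the converse in [4].

**Theorem 2.** *Algorithm 1 is dual bounded at $x^*\in\Omega$ if and only if sMPCC-RN holds at $x^*$. More precisely:*

*(a) Suppose sMPCC-RN holds, with $\kappa$ as in (9). If $\lim_{k\in K}x^k=x^*$, then*

$$\limsup_{k\in K}\|\Lambda^k\|\le\beta+\kappa\big(\|\nabla f(x^*)\|+\beta\|\nabla c(x^*)\|\big),$$

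*and $x^*$ is M-stationary.*

*(b) Suppose sMPCC-RN fails. Fix any $\tau,\theta,\rho_1,\mu_{\max}$ and any $\lambda_{\min}<0<\lambda_{\max}$. There are a linear objective $f(w)$, an initial $\bar\Lambda^1$, tolerances $\varepsilon_k\downarrow0$, and a run using the projection in Step 4, such that $x^k\to x^*$ and $\{\Lambda^k\}$ is unbounded.*

*Proof.* (a) Since $N_{\lim}(x^k)$ is a cone, (5) and (6) give

$$\rho_k\operatorname{dist}\big(0,\nabla c(x^k)F(x^k)+N_{\lim}(x^k)\big)\le\varepsilon_k+\|\nabla f(x^k)\|+\beta\|\nabla c(x^k)\|.$$

By (9), the left side is at least $\rho_kr(x^k)/\kappa$ for large $k\in K$. Also $\|\Lambda^k\|\le\beta+\rho_kr(x^k)$ by (5). This proves the bound, and Lemma 1 gives M-stationarity.

(b) Let $e$ be a critical residual with sequence $\{\hat x^j\}$. Put $r_j=r(\hat x^j)$, and let $\nu$ be as in (10). Set

$$C=\theta\Big(1+\frac{\theta}{\theta-1}\Big),\qquad \eta=\frac{\min\{-\lambda_{\min},\lambda_{\max}\}}{C}.$$

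Pass to a subsequence such that the sign of each $c_i(\hat x^j)$ is independent of $j$, and

$$\rho_1r_1\le1,\qquad r_{j+1}\le r_j/\theta,\qquad \Big\|\frac{F(\hat x^j)}{r_j}-e\Big\|+\|\nabla c(\hat x^j)-\nabla c(x^*)\|\le\eta4^{-j}. \tag{13}$$

*Iterates and penalty parameters.* We divide the iterations into stages $j=1,2,\dots$. In stage $j$ we take $x^k=\hat x^j$ and update $\rho_k$ by Step 3, with $\|F(x^k)\|_\infty$ in place of $\Delta_k$. We check below that these two quantities agree. The stage ends with its first iteration at which $s_k:=\rho_kr_j\ge2^j$.

Since $\tau<1$, every iteration of a stage, except possibly the first, multiplies the penalty parameter by $\theta$. So each stage is finite. By (13) and induction, $s_k\le\theta2^j$ throughout stage $j$. The sum of the $s_k$ over that stage is therefore at most $C2^j$, and

$$\sum_k\|\rho_kF(x^k)-s_ke\|\le\sum_{j\ge1}C2^j\eta4^{-j}=\min\{-\lambda_{\min},\lambda_{\max}\}. \tag{14}$$

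*Safeguards.* For $i\le q$, define

$$\bar\lambda_i^k=\begin{cases}\lambda_{\max},&e_i>0,\\ \lambda_{\min},&e_i<0,\\ -\sum_{l\ge k}\rho_l\hat h_i(x^l),&e_i=0.\end{cases}$$

These numbers lie in $[\lambda_{\min},\lambda_{\max}]$ by (14). They obey the projection rule, since $\hat h_i(x^k)$ has the sign of $e_i$ when $e_i\ne0$.

Set $\bar\mu^1=0$ and generate $\bar\mu^k$ by projection. If $g_i(\hat x^j)\le0$, then $\bar\mu_i^k=\mu_i^k=V_i^k=0$ for all $k$. Otherwise $\bar\mu_i^k$ is nondecreasing and $V_i^k=-g_i(x^k)$. Thus

$$\Delta_k=\|F(x^k)\|_\infty,\qquad\Lambda^k=\bar\Lambda^k+\rho_kF(x^k).$$

Moreover, $\bar\Lambda^k$ converges to a vector $\bar\Lambda$ whose first $q$ entries have the same signs as those of $e$, zeros included.

*Objective and tolerances.* Following (2), write $\nabla c(x^*)\bar\Lambda=(a,\bar\Lambda^G,\bar\Lambda^H)$, and take $f(w)=-a^tw$. The vector $\bar\nu=(0,-\bar\Lambda^G,-\bar\Lambda^H)$ has the same sign pattern as $\nu$. Hence $\bar\nu+s_k\nu\in N(x^k)$ by (3). Now

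$$\begin{aligned}\pi^k&:=\nabla L_k(x^k)+\bar\nu+s_k\nu\\ &=\big[\nabla c(x^k)\bar\Lambda^k-\nabla c(x^*)\bar\Lambda\big]+s_k\Big[\nabla c(x^k)\frac{F(x^k)}{r(x^k)}-\nabla c(x^*)e\Big].\end{aligned}$$

The first term tends to zero, and the second is $O(2^{-j})$ in stage $j$. So (6) holds with $\varepsilon_k=1/k+\sup_{l\ge k}\|\pi^l\|\downarrow0$.

We have constructed a run with $x^k\to x^*$. At the end of stage $j$ it satisfies $\|\Lambda^k\|\ge2^j-\beta$. □

By Theorem 1 and Corollary 1, part (a) strictly extends both boundedness theorems of [2]. Proposition 1 also gives the following consequence, which applies to every condition in Definitions 1–3.

**Corollary 2.** *No condition that is invariant under positive rescaling of the constraints is equivalent to dual boundedness of Algorithm 1.*

When only the error bound holds, the failure cannot be blamed on inexact solves or on the choice of safeguards.

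**Example 2** (Divergence through strict local minimizers)**.** Take $\sigma=2$ in Example 1, so that $\bar e=(-\frac14,\frac12,0,-1)$, and use any rule in Step 4. Near a point with $y>0$, the set $X$ coincides with $\{z=0\}$. Such a point is stationary for $L_k$ on $X$ if, for some $\gamma>0$,

$$\Lambda_k(x)=\gamma\bar e,\qquad t=\frac1{1+2\gamma}.$$

The first equation reads $F(x)=(\gamma\bar e-\bar\Lambda^k)/\rho_k$. By (12), the two equations have a solution with $z=0$ provided that

$$\frac{\rho_k}{(1+2\gamma)^2}=\frac{21}{16}\gamma-\eta_k,\qquad\text{and then}\qquad\rho_ky=\frac3{16}\gamma-\eta_k'. \tag{15}$$

Here $\eta_k$ and $\eta_k'$ are linear functions of $\bar\Lambda^k$, bounded in absolute value by $2\beta$.

For $\rho_k>2\beta$, the first equation in (15) has a unique positive root $\gamma_k$. As $\rho_k\to\infty$, we have $\gamma_k\sim(4\rho_k/21)^{1/3}$, uniformly in the safeguards. So if $\rho_1$ is large enough, then $y>0$ at every iteration, and we take this point as $x^k$.

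On $\{z=0\}$, the Hessian of $L_k$ at $x^k$ is the quadratic form

$$d\mapsto\rho_k\|\nabla c(x^k)^td\|^2+(1+2\gamma_k)d_t^2,$$

which is positive definite. Hence $x^k$ is a strict local minimizer of the subproblem.

If $\{\rho_k\}$ were bounded, then $F(x^k)\to0$ by (7). This would give $t_k\to0$ by (12), hence $\gamma_k\to\infty$, contradicting (15). Therefore $\rho_k\to\infty$, $\|\Lambda^k\|\to\infty$ and $x^k\to0$.

At the origin $\partial f/\partial t=-1$, while every constraint has zero derivative in $t$. So the limit is not weakly stationary.

### 4.1 Boundedness under the error bound alone

The iterates of Example 2 lie on the wrong branch: a step of length $O(r(x^k))$ to the other branch would remove their infeasibility. We now look for such a step explicitly. The ingredients come from inexact restoration [19] and from linearized complementarity subproblems [18]. The swaps of [8] also change branches, but they preserve the constraint values, whereas our step reduces the violation.

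Write

$$F(x;d)=\big(\hat h(x)+\nabla\hat h(x)^td,\ (g(x)+\nabla g(x)^td)_+\big),$$

and consider the problem

$$\min_d\|d\|\quad\text{s.t.}\quad x+d\in X,\quad\|F(x;d)\|_\infty\le\frac{r(x)}{2\sqrt\ell},\quad\|d\|\le\sqrt{r(x)}. \tag{16}$$

---

**Algorithm 2** Specialized AL method with a restoration test

Choose $T>0$ and run Algorithm 1 with Step 1 replaced by the following.

**Step 1a.** Find $x\in X$ satisfying (6).

**Step 1b.** If $\rho_kr(x)\le T$, or if (16) is infeasible, set $x^k=x$ and go to Step 2. Otherwise let $d$ solve (16).

**Step 1c.** If $L_k(x+d)>L_k(x)-\rho_kr(x)^2/8$, set $x^k=x$ and go to Step 2. Otherwise restart the inner solver from $x+d$ to obtain $x'\in X$ satisfying (6) and $L_k(x')\le L_k(x+d)$. Set $x\leftarrow x'$ and return to Step 1b.

---

Each restart lowers $L_k$ by more than $T^2/(8\rho_k)$. The loop is therefore finite whenever $L_k$ is bounded below on $X$ and the inner solver returns the points requested. Every run of Algorithm 2 is a run of Algorithm 1, and the method needs no knowledge of an error bound constant.

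Part (b) of our second main result builds on the classical link between error bounds, calmness and exact penalization; see [9].

**Theorem 3.** *Algorithm 2 is dual bounded at $x^*\in\Omega$ if and only if sMPCC-EB holds at $x^*$. More precisely:*

*(a) Suppose (4) holds. If a run of Algorithm 2 satisfies $\lim_{k\in K}x^k=x^*$, then*

$$\limsup_{k\in K}\|\Lambda^k\|\le\beta+\max\{T,\ 4\kappa\|\nabla f(x^*)\|+6\beta\},$$

*and $x^*$ is M-stationary.*

*(b) Suppose sMPCC-EB fails. There is a $C^1$ objective $f(w)$ for which $x^*$ is the unique global solution of (MPCC) and every subproblem has a global minimizer. For this objective, every run of Algorithm 1 in which each $x^k$ minimizes $L_k$ globally on $X$ has $x^k\to x^*$ and unbounded multipliers, whatever the parameters and safeguards.*

*Proof.* A global minimizer of $L_k$ on $X$ satisfies (6) and is accepted in Step 1b or 1c. The equivalence thus follows from (a) and (b).

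(a) Put $r_k=r(x^k)$ and $s_k=\rho_kr_k$. Since $\|\Lambda^k\|\le\beta+s_k$, it suffices to consider the indices $k\in K$ with $s_k>\max\{T,\beta\}$, assuming there are infinitely many. By continuous differentiability,

$$\|F(x^k+d)-F(x^k;d)\|=o(r_k)\quad\text{uniformly for }\|d\|\le\kappa r_k. \tag{17}$$

By (4), the step from $x^k$ to a nearest point of $\Omega$ has length at most $\kappa r_k$. By (17) and $r_k\to0$, this step is feasible for (16) when $k$ is large. The solution $d^k$ computed at $x^k$ therefore satisfies $\|d^k\|\le\kappa r_k$. Consequently,

$$r(x^k+d^k)\le\big(\tfrac12+o(1)\big)r_k,\qquad f(x^k+d^k)-f(x^k)\le\big(\kappa\|\nabla f(x^*)\|+o(1)\big)r_k.$$

The point $x^k$ must have been accepted in Step 1c. Using (5) and $s_k>\beta$, we obtain

$$\begin{aligned}-\tfrac18s_k^2&<\rho_k\big(L_k(x^k+d^k)-L_k(x^k)\big)\\ &\le\big(\kappa\|\nabla f(x^*)\|+o(1)\big)s_k+\tfrac12\Big(\big(\tfrac12+o(1)\big)s_k+\beta\Big)^2-\tfrac12(s_k-\beta)^2\\ &=\big(\kappa\|\nabla f(x^*)\|+\tfrac32\beta+o(1)\big)s_k-\big(\tfrac38+o(1)\big)s_k^2.\end{aligned}$$

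Hence $\limsup s_k\le4\kappa\|\nabla f(x^*)\|+6\beta$ along these indices. This proves the bound, and Lemma 1 gives M-stationarity.

(b) *The objective.* Choose $\hat x^j=(w^j,y^j,z^j)\to x^*$ in $X\setminus\Omega$ with $\operatorname{dist}(\hat x^j,\Omega)/r_j\to\infty$, where $r_j=r(\hat x^j)$. Let $d_j$ be the distance from $w^j$ to the feasible set of (1). If $M_0$ is a Lipschitz constant of $(G,H)$ near $w^*$, then for large $j$

$$\operatorname{dist}(\hat x^j,\Omega)\le(1+M_0)d_j+r_j.$$

So $d_j/r_j\to\infty$, and the numbers $a_j=\sqrt{r_jd_j}$ satisfy

$$a_j\to0,\qquad a_j/d_j\to0,\qquad a_j/r_j\to\infty. \tag{18}$$

Put $t_j=\|w^j-w^*\|\ge d_j$. Passing to a subsequence, assume $d_j>0$, $t_1\le1$, $t_{j+1}<t_j/3$ and $a_{j+1}<a_j$. The balls $B(w^j,d_j/2)$ are then disjoint, contain no feasible point, and accumulate only at $w^*$.

Take a smooth $\chi:\mathbb R^n\to[0,1]$ with $\chi(0)=1$ that vanishes outside the unit ball. Let $\omega$ interpolate the values $\omega(t_j)=a_j$ linearly, with $\omega(0)=0$ and $\omega=a_1$ on $[t_1,\infty)$. Define

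$$f(w)=\int_0^{\|w-w^*\|}\omega(t)\,dt-\sum_j2a_j\,\chi\Big(\frac{2(w-w^j)}{d_j}\Big).$$

The integral is $C^1$, since $\omega$ is continuous and $\omega(0)=0$. On the $j$th ball, the sum has gradient $O(a_j/d_j)$ and value at most $4(a_j/d_j)\|w-w^*\|$. By (18), it is $C^1$ also at $w^*$.

The function $f$ is coercive, vanishes at $w^*$, and is positive at every other feasible point. Moreover,

$$f(w^j)\le t_ja_j-2a_j\le-a_j. \tag{19}$$

Each $L_k$ is coercive, because the penalty controls the slacks, so it attains its minimum on $X$.

*Convergence.* Consider a run of global minimizers, and put $v_k=L_k(x^k)$. By (5),

$$f(x^k)\le v_k\le L_k(x^*)\le\frac{\beta^2}{2\rho_k},\qquad\text{so}\qquad\|\Lambda^k\|^2\le\beta^2-2\rho_k\inf f. \tag{20}$$

If $\rho_k\to\infty$, then (5) and (20) give $r(x^k)\to0$. If $\{\rho_k\}$ is bounded, the same follows from (7). In both cases $\{x^k\}$ is bounded and its accumulation points are feasible, so $\liminf f(x^k)\ge0$.

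Suppose that $\rho_k=\rho$ for all large $k$. From $v_k\le L_k(\hat x^j)$, (5) and (19),

$$f(x^k)+\frac{\|\Lambda^k\|^2-\|\bar\Lambda^k\|^2}{2\rho}\le-a_j+\beta r_j+\frac\rho2r_j^2.$$

By (7), $\Lambda^k-\bar\Lambda^k\to0$. Letting $k\to\infty$ gives $a_j\le\beta r_j+\rho r_j^2/2$ for all $j$, contrary to (18). Thus $\rho_k\to\infty$, and (20) yields $v_k\to0$ and $x^k\to x^*$.

*Unboundedness.* Suppose $\|\Lambda^k\|\le M$ for all $k$. Then $\rho_kr(x^k)\le M+\beta$. For each $i\ge0$, choose $k_i$ with $\rho_{k_i}=\varrho_i:=\rho_1\theta^i$. By global minimality and (5),

$$v_{k_{i+1}}\le L_{k_{i+1}}(x^{k_i})\le v_{k_i}+\frac{(\theta(M+\beta)+\beta)^2}{2\varrho_{i+1}}.$$

Summing from $i$ onward and using $v_k\to0$ gives $v_{k_i}\ge-C/\varrho_i$, with $C$ independent of $i$.

For large $j$, choose $i$ with $1\le\varrho_ir_j<\theta$. Then

$$-Cr_j\le v_{k_i}\le L_{k_i}(\hat x^j)\le-a_j+\tfrac12(\theta+\beta)^2r_j,$$

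which again contradicts (18). □

Part (b) applies to any replacement of Step 1 that accepts global minimizers of the subproblems. For every such variant, dual boundedness requires sMPCC-EB. Algorithm 2 attains this limit without minimizing the nonlinear subproblems globally.

**Corollary 3.** *For $C^1$ data, at every feasible point,*

$$\text{sMPCC-RQN}\ \Longrightarrow\ \text{sMPCC-RN}\ \Longrightarrow\ \text{sMPCC-EB},$$

*and neither implication can be reversed in general.*

*Proof.* The first implication is Theorem 1(a). The second follows from Theorems 2(a) and 3(b). Corollary 1 gives strictness. □

### 4.2 The cost of the restoration test

On a fixed branch, (16) amounts to projecting the origin onto a polyhedron and comparing the distance with $\sqrt{r(x)}$. A pair with $y_i+z_i>\sqrt{r(x)}$ cannot change branch. Near $x^*\in\Omega$, the test thus requires at most $2^{|I_{00}(x^*)|}$ convex quadratic programs.

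To see why some combinatorial work is to be expected, let $A\in\{0,1\}^{l\times m}$. An *exact cover* is a vector $\xi\in\{0,1\}^m$ with $A\xi=\mathbf 1$, and deciding whether one exists is NP-complete [17]. With $w=(u,t)$, consider

$$\min\ \tfrac12(t-1)^2\quad\text{s.t.}\quad Au-t^2\mathbf 1=0,\quad0\le u\perp t^2\mathbf 1-u\ge0. \tag{21}$$

The origin is always feasible, and $\ell=l+2m$. For $x\in X$, put $\xi_i(x)=1$ if $z_i=0$, and $\xi_i(x)=0$ otherwise.

**Proposition 2.** *For problem (21), the following hold.*

*(a) If an exact cover exists, then (4) holds on all of $X$ with $\kappa=3\ell^2$.*

*(b) Let $M\ge\max\{1,\beta\}$, $\varepsilon_k\le1/4$ and $\rho_k>32\ell^3M^3$. If $x\in X$ satisfies (6) and $\|\Lambda_k(x)\|\le M$, then $\xi(x)$ is an exact cover.*

*Proof.* Write $r=r(x)$ and $\xi=\xi(x)$. Each $|u_i-t^2\xi_i|$ is the absolute residual of one of the two slack equations of pair $i$. So $\|u-t^2\xi\|\le r$, and

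$$t^2\|A\xi-\mathbf 1\|\le(1+\|A\|)r\le\ell r.$$

Since $A\xi-\mathbf 1$ is an integer vector,

$$t^2\le\ell r\quad\text{unless }\xi\text{ is an exact cover.} \tag{22}$$

(a) Let $\zeta=\xi$ if $\xi$ is an exact cover, and let $\zeta$ be any exact cover otherwise. By (22), $\|u-t^2\zeta\|\le(1+\sqrt m\,\ell)r$. The point $(t^2\zeta,\,t,\,t^2\zeta,\,t^2(\mathbf 1-\zeta))$ is feasible. Its distance from $x$ is at most

$$3\|u-t^2\zeta\|+2r\le(5+3\sqrt m\,\ell)r\le3\ell^2r.$$

(b) Normal vectors have zero $t$-component. The $t$-component of (6) therefore gives

$$\tfrac34\le|t|\,(1+2\sqrt\ell\,M)\le3\ell M|t|.$$

Hence $t^2\ge(4\ell M)^{-2}>2\ell M/\rho_k\ge\ell r$, where the last inequality uses (5). Now apply (22). □

Consequently, unless P = NP, no inner solver running in time polynomial in $\ell$ and $\log\rho_k$ can return points satisfying (6) with multipliers bounded by $2^{\operatorname{poly}(\ell)}$, independently of $\rho_k$, on the instances in (a). Indeed, one could run such a solver on an arbitrary $A$ for its allotted time, with zero safeguards, $\varepsilon_k=1/4$ and $\rho_k$ just above the threshold in (b). Testing $\xi(x)$ would then decide whether an exact cover exists.

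## 5 Final remarks

We have determined the weakest CQ for dual boundedness in two methods. It is sMPCC-RN for the method of Guo and Deng, and sMPCC-EB once the restoration test is added. The two conditions differ because an iterate can be locally optimal on one branch while all sufficiently close feasible points lie on another. This settles both questions raised in [2].

The proof of Theorem 3(a) uses no property of $X$ other than closedness. It therefore also applies to other lower-level sets, such as those of [14], provided that (16) can be solved.

The necessity statements quantify over objectives, so a particular objective may have bounded multipliers under weaker assumptions. We have not tested Algorithm 2 numerically, and it remains to be seen how often the restoration test is triggered in practice.
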